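\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{\LARGE \bf A Short Stability Proof for Sampling-Horizon\\
Neural Operator Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Learned predictors offer a fast way to compensate input delays when the
state is measured only at sampling times. Bhan, Quawas, Krstic and Shi
recently gave two such designs and a semi-global practical stability
theorem, derived through a transport PDE, a backstepping transformation
and a Lyapunov function. We give a short, self-contained proof of that
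theorem. The setting is a locally Lipschitz, strongly forward complete
plant with constant delay, a $C^1$ feedback that renders the delay-free
loop input-to-state stable (ISS), bounded sampling intervals, and a
predictor that is sufficiently accurate while the state and input history
respect a prescribed bound. The proof consists of one Gronwall estimate
covering both designs, one use of the definition of ISS, and an induction
over the samples. It also repairs a step of the original argument: a
scalar example shows that the residual can grow exponentially with the
sampling period in either design. Two independent supplements show that
global asymptotic stability can replace ISS, and that a neural operator can
attain the required accuracy even for discontinuous input histories.
\end{abstract}

\section{Introduction}
A controller that acts through a delayed channel and receives only
occasional measurements must steer by a forecast of the state. When a
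neural network produces that forecast, a stability certificate has to
convert the error of the network into a bound on the closed loop. Bhan,
Quawas, Krstic and Shi \cite[Theorem~1]{source} give such a certificate
for two designs, one with uniform sampling and one with bounded sampling
intervals.

This paper proves their theorem, under their assumptions, using only
Gronwall's inequality and the existence and uniqueness of solutions of
ODEs. The state one delay ahead obeys the delay-free dynamics. On each
sampling interval, it and its forecast both stay near one trajectory of the
nominal loop. The forecast error is therefore a small actuator disturbance,
and input-to-state stability (ISS) bounds its effect directly. The whole
proof is Appendix~\ref{app:main}.

\paragraph{Predictor feedback designs}
Removing an input delay by passing to a predicted state is classical
\cite{artstein}. For nonlinear plants, Krstic \cite{krstic} analyzed
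predictor feedback by PDE backstepping. That method was carried over to
neural operator predictors in \cite{bqks} and to sampled measurements in
\cite{source}. The proof in \cite{source} combines a sup-norm estimate for
a transport equation, a converse ISS Lyapunov theorem, a comparison lemma,
norm bounds for the backstepping transformation and its inverse, Lipschitz
estimates for the prediction operators, and a cited well-posedness result.
We need none of these.

Our argument belongs to the tradition of direct estimates on solutions.
For \emph{exact} predictors, such proofs were given by Karafyllis and
Krstic \cite[Theorem~2.1]{kk12} and by Bekiaris-Liberis and Krstic
\cite[Theorem~2]{bk}. Part~(b) of our proof is a perturbed version of
theirs. In discrete time, Findeisen, Gr\"une, Pannek and Varutti
\cite{fgpv} treat prediction errors as measurement errors in a delay-free
system, which they assume to be ISS with respect to those errors.
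Karafyllis and Krstic \cite{kk14} analyze the bounded-sampling design with
an Euler predictor of state-dependent accuracy, using a Lyapunov function
and local exponential stability. An exponential inter-sample factor
already appears in their work. What we add is a single comparison that
handles both designs of \cite{source}, and its combination with these ideas
into a complete elementary proof.

\paragraph{Notation}
The Euclidean norm is $|\cdot|$, and $t^+=\max\{t,0\}$. The comparison
classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual
ones. The input history at a sampling time $T_i$ is
$U_i(\theta)=U(T_i+\theta)$, $\theta\in[-D,0)$. The size of the
closed-loop state is
\[
\Gamma(t)=|X(t)|+\sup_{t-D\le\theta<t}|U(\theta)|.
\]

\section{Problem Formulation and Control Design}
The plant is
\begin{equation}\label{eq:plant}
\dot X(t)=f(X(t),U(t-D)),\qquad t\ge0,
\end{equation}
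with $X(t)\in\mathbb R^n$, $U(t)\in\mathbb R^m$, a constant delay $D>0$,
and a bounded measurable initial input on $[-D,0)$. The state is measured
at times $0=T_0<T_1<\cdots$ with $T_i\to\infty$. We write out the four
assumptions of \cite{source} in full.

\begin{assumption}\label{as:lip}
On each product $\mathcal X\times\mathcal U$ of compact sets there is
$C_f>0$ with
\[
|f(x,u)-f(x',u')|\le C_f\,(|x-x'|+|u-u'|).
\]
\end{assumption}

\begin{assumption}\label{as:fc}
The system $\dot x=f(x,u)$ is strongly forward complete \cite{krstic}.
That is, $f(0,0)=0$, and there are a smooth function $S$ and
$a_1,a_2,a_3\in\mathcal K_\infty$ with $a_1(|x|)\le S(x)\le a_2(|x|)$ and
$\nabla S(x)f(x,u)\le S(x)+a_3(|u|)$.
\end{assumption}

\begin{assumption}\label{as:gas}
There is $\kappa\in C^1(\mathbb R^n;\mathbb R^m)$ with $\kappa(0)=0$ such
that the nominal loop
\begin{equation}\label{eq:nominal}
\dot W=f(W,\kappa(W))
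\end{equation}
is globally asymptotically stable: for some $\beta\in\mathcal{KL}$, its
solutions satisfy $|W(t)|\le\beta(|W(0)|,t)$.
\end{assumption}

\begin{assumption}\label{as:iss}
The system $\dot Y=f(Y,\kappa(Y)+\omega)$ is ISS \cite{sw}: for some
$\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$,
\begin{equation}\label{eq:iss}
|Y(t)|\le\beta(|Y(0)|,t)+\gamma(w)
\end{equation}
whenever $\omega$ is measurable and $|\omega|\le w$ on $[0,t)$.
\end{assumption}

We use the same $\beta$ in the last two assumptions. The normalization
$\kappa(0)=0$ is tacit in \cite{source}, whose estimate would otherwise
fail even for an exact predictor. Integrating the inequality in
Assumption~\ref{as:fc} shows that $\dot x=f(x,u)$ has a global solution
for every bounded measurable input, and that
\begin{equation}\label{eq:a}
|x(t)|\le a\Big(|x(0)|+\sup_{[0,D)}|u|\Big),\qquad 0\le t\le D,
\end{equation}
where $a(r)=a_1^{-1}\big(e^D(a_2(r)+a_3(r))\big)$. This is all we use of
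that assumption. We also define $k\in\mathcal K_\infty$ by
\[
k(s)=s+\max_{|x|\le s}|\kappa(x)|.
\]

The controller is an approximate form of the hybrid law of
\cite{kk12,kk14}. At time $T_i$ it uses $(X(T_i),U_i)$ to build a forecast
$\hat Z(t)$ of $X(t+D)$, and it applies
\begin{equation}\label{eq:control}
U(t)=\kappa(\hat Z(t)),\qquad t\in[T_i,T_{i+1}).
\end{equation}

\section{Neural Operator Predictors}
The forecast comes from an approximation of one of two operators.

\begin{definition}(\textit{Prediction operators} \cite{source})
Let $h>0$, let $X\in\mathbb R^n$, and let $U$ be bounded and measurable on
$[-D,0)$. Then $\mathcal P(X,U)$ is the solution $P$ on $[-D,0]$ of
\begin{equation}\label{eq:predictor}
P(\theta)=X+\int_{-D}^{\theta}f(P(\tau),U(\tau))\,d\tau,
\end{equation}
and $\mathcal M(X,U)$ is the solution of \eqref{eq:nominal} on $[0,h)$
that starts at $\mathcal P(X,U)(0)$.
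\end{definition}

\begin{definition}(\textit{Accuracy})
An approximation $\hat{\mathcal M}$ is \emph{$\epsilon$-accurate at}
$(X,U)$ if $\hat{\mathcal M}(X,U)$ is defined, is continuous on $[0,h)$,
and satisfies
\[
\sup_{0\le s<h}|\hat{\mathcal M}(X,U)(s)-\mathcal M(X,U)(s)|\le\epsilon.
\]
An approximation $\hat{\mathcal P}$ is \emph{$\epsilon$-accurate at}
$(X,U)$ if it is defined there and
$|\hat{\mathcal P}(X,U)(0)-\mathcal P(X,U)(0)|\le\epsilon$.
\end{definition}

Accuracy is a hypothesis of the stability theorem. We require it only at
the data that the closed loop actually presents, and only while their size
is at most a prescribed $R$. This is also how the proof in \cite{source}
uses it. The approximation lemma there \cite[Lemma~3]{source} concerns
compact sets of $C^1$ histories, whereas \eqref{eq:control} generally
jumps at the sampling times. The next lemma shows that the hypothesis can
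nevertheless be met. It plays no role in the proof of
Theorem~\ref{thm:main}. A \emph{network} here has one hidden layer and a
fixed continuous, nonpolynomial activation.

\begin{lemma}\label{lem:approx}
Let Assumptions~\ref{as:lip}--\ref{as:gas} hold and let $R,h,\epsilon>0$.
There are networks $G$ and $H$ such that
\[
\hat{\mathcal M}(X,U)(s)=H\Big(s,X,\int_{-D}^0G(\theta,U(\theta))\,d\theta\Big)
\]
is $\epsilon$-accurate at every $(X,U)$ with $U$ measurable and
$|X|+\sup|U|\le R$. In particular, its value at $s=0$ is within $\epsilon$
of $\mathcal P(X,U)(0)$ at all these points.
\end{lemma}

See Appendix~\ref{app:approx} for the proof. The architecture is of the
averaging type introduced by Lanthaler, Li and Stuart \cite{lls}.

\section{Stability Analysis}
Given $R>0$, set
\[
\rho=\beta(a(R)+R,0)+R.
\]
Let $\mathcal X$ and $\mathcal U$ be the closed balls about the origin of
radii $\rho$ and $k(\rho)$. Let $C_f$ be as in Assumption~\ref{as:lip} for
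these balls, let $C_\kappa$ be a Lipschitz constant of $\kappa$ on
$\mathcal X$, and put
\[
\lambda=e^{C_f(1+C_\kappa)h}.
\]
The two designs of \cite{source} and their error functions $\delta$ are as
follows.

\smallskip\noindent\textbf{Case 1 (Uniform sampling).}
Here $T_{i+1}-T_i=h$, $\delta(\epsilon)=\epsilon$, and
\[
\hat Z(T_i+s)=\hat{\mathcal M}(X(T_i),U_i)(s),\qquad s\in[0,h).
\]

\noindent\textbf{Case 2 (Bounded sampling).}
Here $T_{i+1}-T_i\le h$, $\delta(\epsilon)=\lambda\epsilon$, and $\hat Z$
solves \eqref{eq:nominal} on $[T_i,T_{i+1})$ with
\[
\hat Z(T_i)=\hat{\mathcal P}(X(T_i),U_i)(0).
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lip}--\ref{as:iss} hold. There is
$\beta^\ast\in\mathcal{KL}$, depending only on $f$, $\kappa$ and $D$, with
$\bar\alpha:=\beta^\ast(\cdot,0)\in\mathcal K_\infty$, such that for all
$R,h>0$ and in either case there is $\alpha^\ast\in\mathcal K_\infty$ with
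the following property. Suppose that
\begin{align}
0\le\epsilon&<\epsilon^\ast(R):=\delta^{-1}\big((\alpha^\ast)^{-1}(R)\big),
\label{eq:eps}\\
\Gamma(0)&\le\Omega(\epsilon,R):=
\bar\alpha^{-1}\big(R-\alpha^\ast(\delta(\epsilon))\big),\label{eq:omega}
\end{align}
and that the approximation is $\epsilon$-accurate at $(X(T_i),U_i)$
whenever $\Gamma(T_i)\le R$. Then the closed-loop solution exists for all
$t\ge0$ and satisfies
\begin{multline}\label{eq:main}
|X(t)|+\sup_{t-D\le\theta\le t}|U(\theta)|\\
\le\beta^\ast(\Gamma(0),t)+\alpha^\ast(\delta(\epsilon)).
\end{multline}
The function $\alpha^\ast$ does not depend on $\epsilon$, the
approximation or the sampling schedule. In Case~2 it does not depend on $h$
either.
\end{theorem}

Appendix~\ref{app:main} gives the proof, with formulas for $\beta^\ast$
and $\alpha^\ast$. Theorem~\ref{thm:main} contains
\cite[Theorem~1]{source}. The initial norm used there includes $U(0)$, so
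it is at least $\Gamma(0)$. Any other choice of Lipschitz constants in
Case~2 multiplies $\delta$ by a constant, which is absorbed by rescaling
the argument of $\alpha^\ast$.

The estimate is semi-global and practical because $\bar\alpha$ does not
depend on $R$. To admit all initial data of size at most $r_0$, take
$R>\bar\alpha(r_0)$. Then \eqref{eq:eps} and \eqref{eq:omega} hold for all
small $\epsilon$, and the residual tends to zero with $\epsilon$.

The proof applies \eqref{eq:iss} only to trajectories that stay in
$\mathcal X$, and this allows one assumption to be dropped.

\begin{corollary}\label{cor:gas}
Theorem~\ref{thm:main} holds under Assumptions~\ref{as:lip}--\ref{as:gas}
alone.
\end{corollary}

The additional argument is in Appendix~\ref{app:gas}.

\section{A Worked Example}
For Case~1, the proof in \cite[Eq.~(44)]{source} asserts that
$|\hat Z(t)-X(t+D)|\le\epsilon$. This identifies $X(t+D)$ with the nominal
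trajectory $\mathcal M(X(T_i),U_i)(t-T_i)$. The plant, however, is driven
by the approximate control, and it drifts from that trajectory between
samples.

To see this, take $f(x,u)=x/4+u$ and $\kappa(x)=-x/2$, which satisfy all
four assumptions (with $S(x)=x^2$). Use zero initial data and
$\hat{\mathcal M}=\mathcal M-\epsilon$, and write $Y(t)=X(t+D)$. Solving
the linear equations gives, for $s\in[0,h)$,
\begin{gather*}
Y(T_i+s)=e^{-s/4}Y(T_i)+2\epsilon(e^{s/4}-1),\\
Y(T_i+s)-\hat Z(T_i+s)=\epsilon(2e^{s/4}-1).
\end{gather*}
The forecast error thus exceeds $\epsilon$ for every $s>0$, and
$X(T_i+D)\to2\epsilon e^{h/4}$. Hence in Case~1 no $\alpha^\ast$
independent of $h$ can serve for all $\epsilon$-accurate approximations.
The theorem of \cite{source} remains true, since it allows $\alpha^\ast$
to depend on $h$.

For the same plant in Case~2, with $T_i=ih$ and
$\hat{\mathcal P}=\mathcal P-\epsilon$, the forecast error is
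$\epsilon e^{s/4}$ and $X(T_i+D)\to\epsilon(e^{h/4}+1)$. Both designs
amplify the approximation error, and here the first amplifies it more.

\section{Conclusion}
Under Assumptions~\ref{as:lip}--\ref{as:gas} and the accuracy hypothesis
of Theorem~\ref{thm:main}, both sampled predictor designs are
semi-globally practically stable for the same elementary reason. Each
forecasts the state to within $\lambda\epsilon$, and the delay-free loop
tolerates the resulting actuator error.

\appendix
\subsection{Proof of Lemma~\ref{lem:approx}}\label{app:approx}
\begin{proof}
The idea is the compactness of relaxed controls \cite{warga}, which we use
in an elementary form. Networks are dense in the continuous functions on
any compact subset of a Euclidean space \cite{leshno}. So we may choose
scalar networks $g_1,g_2,\dots$ that are dense in $C(Q)$, where
$Q=[-D,0]\times\{|u|\le R\}$. Let $B$ be the set of pairs $p=(X,U)$ in the
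statement. Let $\ell_N(p)$ be the vector formed by $X$ and the integrals
$\int_{-D}^0g_j(\theta,U(\theta))\,d\theta$, $j\le N$. We claim that, for
some $N$ and all $p,p'\in B$,
\begin{multline}\label{eq:separate}
|\ell_N(p)-\ell_N(p')|\le1/N\\
\Longrightarrow\ \sup_{0\le s<h}|\mathcal M(p)(s)-\mathcal M(p')(s)|
\le\epsilon/2.
\end{multline}

Otherwise, choose for each $N$ a violating pair $p_N,p_N'$, with inputs
$U_N,U_N'$ and predictors $P_N,P_N'$. By density, every $g\in C(Q)$
satisfies
\[
\int_{-D}^{\theta}\big[g(\tau,U_N(\tau))-g(\tau,U_N'(\tau))\big]d\tau\to0
\]
for $\theta=0$. Multiplying $g$ by continuous cutoffs in $\tau$ extends
this to every $\theta\in[-D,0]$. By \eqref{eq:a} and \eqref{eq:predictor},
the $P_N$ are uniformly bounded and uniformly Lipschitz, so along a
subsequence they converge uniformly to some $P$. Taking for $g$ the
components of $f(P(\tau),u)$, we find that
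\[
\Delta_N(\theta):=\int_{-D}^{\theta}\big[f(P_N,U_N)-f(P_N,U_N')\big]d\tau
\]
tends to zero pointwise and boundedly along that subsequence. If $L$ is a
Lipschitz constant of $f$ on $\{|x|\le a(R)\}\times\{|u|\le R\}$, then
\begin{multline*}
|P_N(\theta)-P_N'(\theta)|\le1/N+|\Delta_N(\theta)|\\
+L\int_{-D}^\theta|P_N-P_N'|\,d\tau.
\end{multline*}
Gronwall's inequality and dominated convergence give
$P_N(0)-P_N'(0)\to0$. The flow of \eqref{eq:nominal} is uniformly
continuous on $[0,h]\times\{|x|\le a(R)\}$, so this contradicts the choice
of the pairs and proves \eqref{eq:separate}.

The closure $K$ of $\ell_N(B)$ is compact. Cover it by finitely many open
balls of radius $1/N$ centered at points $\ell_N(p_j)$ with $p_j\in B$,
and take a subordinate continuous partition of unity $\chi_j$. The
function $H_0(s,y)=\sum_j\chi_j(y)\mathcal M(p_j)(s)$ extends continuously
to $[0,h]\times K$. By \eqref{eq:separate}, $H_0(s,\ell_N(p))$ is within
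$\epsilon/2$ of $\mathcal M(p)(s)$. Take $G=(g_1,\dots,g_N)$ and a network
$H$ within $\epsilon/2$ of $H_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Define
\begin{align*}
\beta^\ast(r,t)&=k\big(2\beta(a(r),(t-D)^+)\big)+(r+a(r))e^{D-t},\\
\alpha(s)&=k\big(2\gamma(C_\kappa s)\big)+(1+C_\kappa)s.
\end{align*}
Then $\beta^\ast\in\mathcal{KL}$ and
$\bar\alpha,\alpha\in\mathcal K_\infty$. Take
$\alpha^\ast(s)=\alpha(\lambda s)$ in Case~1 and $\alpha^\ast=\alpha$ in
Case~2. Write $r=\Gamma(0)$ and $d=\lambda\epsilon$. In both cases
$\alpha^\ast(\delta(\epsilon))=\alpha(d)$, so \eqref{eq:eps} and
\eqref{eq:omega} give
\begin{equation}\label{eq:budget}
\epsilon\le d\le\alpha(d)<R,\qquad\beta^\ast(r,0)+\alpha(d)\le R.
\end{equation}

Let $Y(t)=X(t+D)$. It solves $\dot Y(t)=f(Y(t),U(t))$, so a bounded
measurable input on $[-D,T)$ determines $Y$ on $[-D,T]$. Uniqueness in
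\eqref{eq:predictor} gives $Y(T_i)=\mathcal P(X(T_i),U_i)(0)$.

\smallskip
\noindent\underline{\textbf{(a) One sampling interval}}
\emph{If the solution reaches $T_i$ with $\Gamma(T_i)\le R$, then it
extends to $T_{i+1}$, and on $[T_i,T_{i+1})$ we have
$Y,\hat Z\in\mathcal X$ and}
\begin{equation}\label{eq:mismatch}
|U(t)-\kappa(Y(t))|\le C_\kappa d.
\end{equation}

In Case~1, let $W(t)=\mathcal M(X(T_i),U_i)(t-T_i)$ and $\eta=\epsilon$.
In Case~2, let $W=\hat Z$ and $\eta=0$. Either way $W$ solves
\eqref{eq:nominal} on the interval, and accuracy gives
\[
|\hat Z(t)-W(t)|\le\eta,\qquad|Y(T_i)-W(T_i)|\le\epsilon-\eta.
\]
By \eqref{eq:a}, $|W(T_i)|\le a(R)+R$, and so $|W(t)|\le\rho-R$. Hence
$\hat Z\in\mathcal X$, the input $U=\kappa(\hat Z)$ is bounded, and the
solution extends.

Put $\xi=|Y-W|+\eta$, so that $|Y-\hat Z|\le\xi$ and
$\xi(T_i)\le\epsilon<R$. As long as $\xi\le R$, we have $Y\in\mathcal X$
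and therefore
\begin{align*}
\xi(t)&\le\epsilon+\int_{T_i}^t|f(Y,\kappa(\hat Z))-f(W,\kappa(W))|\,d\tau\\
&\le\epsilon+C_f(1+C_\kappa)\int_{T_i}^t\xi\,d\tau.
\end{align*}
Gronwall's inequality gives $\xi\le d<R$. The continuous function $\xi$
therefore never reaches $R$. So $Y\in\mathcal X$ and $|Y-\hat Z|\le d$ on
the whole interval, and \eqref{eq:mismatch} follows.

\smallskip
\noindent\underline{\textbf{(b) From input error to state}}
\emph{If \eqref{eq:mismatch} holds on $[0,T)$, then \eqref{eq:main} holds
for $0\le t<T$, and $\Gamma(T)\le R$.}

Fix $t\in[0,T]$. Since $X(t)=Y(t-D)$, it suffices to bound $Y(\theta)$ and
$U(\theta)$ for $\theta\in[t-D,t]$ with $\theta<T$. For $\theta\ge0$,
apply \eqref{eq:iss} with $\omega=U-\kappa(Y)$ and $|Y(0)|\le a(r)$ to get
\begin{align*}
|Y(\theta)|&\le b:=\beta(a(r),(t-D)^+)+\gamma(C_\kappa d),\\
|U(\theta)|&\le\max_{|x|\le b}|\kappa(x)|+C_\kappa d.
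\end{align*}
For $\theta<0$ we have $|Y(\theta)|\le a(r)$ and $|U(\theta)|\le r$. Such
$\theta$ occur only if $t<D$, and then $e^{D-t}\ge1$. Adding these bounds
and using $k(p+q)\le k(2p)+k(2q)$, we obtain
\begin{align*}
|X(t)|+\sup_\theta|U(\theta)|&\le k(b)+C_\kappa d+(r+a(r))e^{D-t}\\
&\le\beta^\ast(r,t)+\alpha(d).
\end{align*}
For $t<T$ this is \eqref{eq:main}. For $t=T$ the left side is $\Gamma(T)$,
and the right side is at most $R$ by \eqref{eq:budget}.

\smallskip
\noindent\underline{\textbf{(c) Induction over the samples}}
Suppose that the solution reaches $T_i$ and that \eqref{eq:mismatch} holds
on $[0,T_i)$. This is trivially so for $i=0$. Part~(b) gives
$\Gamma(T_i)\le R$, and part~(a) then gives the same two properties with
$T_{i+1}$ in place of $T_i$. Since $T_i\to\infty$, the solution is global,
and (b) yields \eqref{eq:main} for all $t\ge0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gas}}\label{app:gas}
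\begin{proof}
Take $\beta$ from Assumption~\ref{as:gas}. Part~(a) and the constants
$\rho,C_f,C_\kappa$ do not involve $\gamma$. In the induction,
\eqref{eq:iss} is needed only on intervals where, by (a),
$Y\in\mathcal X$ and $U\in\mathcal U$. It thus suffices to prove
\eqref{eq:iss} for such solutions, with a gain $\gamma$ that may depend on
$R$. We do so by the standard comparison over finite time windows (see,
e.g., \cite{ma}).

Let $|U-\kappa(Y)|\le w$ with $w>0$, the case $w=0$ being
Assumption~\ref{as:gas}. Then $Y$ solves \eqref{eq:nominal} up to an
additive term of size at most $C_fw$. Let $L$ be a Lipschitz constant of
$x\mapsto f(x,\kappa(x))$ on the ball of radius $\beta(\rho,0)\ge\rho$.
Given $\tau>0$, compare $Y$ with the nominal solution that agrees with it
at time $(t-\tau)^+$. That solution stays in the ball, and its norm at time
$t$ is at most $\beta(|Y(0)|,t)$ if $t\le\tau$ and at most
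$\beta(\rho,\tau)$ otherwise. Gronwall's inequality gives
\[
|Y(t)|\le\beta(|Y(0)|,t)+\beta(\rho,\tau)+C_fw\tau e^{L\tau}.
\]
Choose $\tau(w)=\ln(1+1/w)/(2L+2)$, so that
$\tau e^{L\tau}\le\sqrt{1+1/w}$. Then \eqref{eq:iss} holds with
\[
\gamma(w)=\beta(\rho,\tau(w))+C_f\sqrt{w+w^2},\qquad\gamma(0)=0,
\]
which is of class $\mathcal K_\infty$. The formula for $\beta^\ast$ is
unchanged.
\end{proof}

\end{document}
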